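\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[round]{natbib}
\usepackage{geometry}
\usepackage{enumitem}
\usepackage{booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\lr}{\leftrightarrow}

\title{Sharp Causal Bounds for Dynamic Treatment Regimes\\ under Persistent Confounding}
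\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\emergencystretch}{2em}
\maketitle

\begin{abstract}
We bound the expected outcome of a dynamic treatment regime when unmeasured
factors may link treatments and states at any distance in time.
\citet{AF2026} proved that local Manski sets, combined by backward induction,
are sharp if every such factor acts within one stage. We remove this
restriction, provided that the state retains the history over which the
confounders act. A forest read off the causal graph yields local feasible sets
and a backward recursion that are valid for every pattern of bidirected edges.
Our main result is a necessary and sufficient condition on the graph for the
recursion to be sharp with continuous states. The condition holds whenever each
treatment may be confounded with the next state, whatever other edges are
present. For finite states, the same condition decides whether the recursion
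becomes sharp as the largest observed transition probability tends to zero, and
we give an explicit error bound. Under a clique condition we also obtain the
exact identified set of interventional laws for every finite observational law.
This contains the theorem of Alvarez and Ferrando, and shows that their bounds
remain sharp under persistent confounding of later treatments.
\end{abstract}

\section{Introduction}\label{sec:intro}

A dynamic treatment regime $d=(d_0,\ldots,d_{T-1})$ prescribes the treatment
$A_t=d_t(S_t)$ at each of $T$ stages and is judged by its value
\[
V^d=\E[Y^d].
\]
Under sequential exchangeability, the g-formula of \citet{Robins1986} expresses
$V^d$ through the observational law $P$. With unmeasured confounding, $P$ and
the causal graph $G$ usually confine $V^d$ only to a range, and one would like
to know the endpoints of that range exactly.

\citet[Theorem~3.8]{AF2026} found them for finite states and
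\emph{contemporaneous} confounding, where the only bidirected edges are
$A_t\lr S_{t+1}$. The possible interventional laws are then obtained by picking
one transition kernel from a Manski-type set at each state--action cell, and
backward induction gives sharp bounds. Their model excludes a patient's
frailty, a physician's habits, and any symptom that acts over two visits. They
leave such persistent confounding open and caution against expecting sharpness
there.

This paper allows an arbitrary set of bidirected edges. We assign to each
variable $X$ a \emph{receiver} $\nu(X)$: the first later state that can be
reached from $X$ by a bidirected path through variables earlier than $X$. The
receivers determine how ambiguity spreads. An individual who would not have
taken the prescribed treatment $A_t$ has an unrestricted transition at
$\nu(A_t)$, then at $\nu(\nu(A_t))$, and so on. All other transitions follow
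the observed kernels. We prove three results about this rule.

First, it gives local feasible sets that are valid for every graph. If each
treatment forms a clique with its successive receivers, these sets describe the
identified set of interventional laws exactly (Theorem~\ref{thm:laws}). The
theorem of Alvarez and Ferrando is the special case of a contemporaneous graph.

Second, it gives a backward recursion for bounds on $V^d$, and we determine the
graphs for which the recursion is sharp. Call $G$ \emph{anchored} if each
treatment that has a receiver is joined to it by an edge or by a path through
earlier states. With continuous states, the bounds are sharp for all
observational laws, regimes and outcomes if and only if $G$ is anchored
(Theorem~\ref{thm:continuous}). Every graph that contains all the edges
$A_t\lr S_{t+1}$ is anchored. We therefore obtain sharp bounds when any
persistent confounders at all are added to the fully contemporaneous model.

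Third, the same dichotomy holds quantitatively for finite states
(Theorem~\ref{thm:finite}). In an anchored graph the distance to the sharp
bounds vanishes with the largest observed transition probability, and in every
other graph it can stay bounded away from zero. Some error term is unavoidable
for finite states, even in anchored graphs (Remark~\ref{rem:gap}).

\paragraph{Related work.}
Bounds that place no restriction on confounding go back to \citet{Robins1989}
and \citet{Manski1990}; \citet{ZB2019} derive such bounds for treatment
regimes. \citet{ZB2020} obtain closed-form bounds in arbitrary diagrams by
comparing an unidentified c-factor \citep{TianPearl2002} with an identified
one, and \citet{Bellot2024} extends this approach to Markov equivalence
classes. Our validity proof uses their comparison. What we add is the choice of
factors to compare, their assembly into a recursion, and the characterization
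of when the result is sharp.

For discrete variables, sharp bounds in any graph are the optima of a
polynomial program over response types
\citep{BalkePearl1997,ZTB2022,Duarte2024}. Known simplifications restrict the
latent structure. \citet{Sachs2023} give sufficient conditions for the program
to be linear, and \citet{Bellot2026} gives necessary and sufficient conditions
when each confounded component has at most two hidden causes. Here a component
may contain any number of overlapping confounders, and the bounds require no
optimization over response types. The price is that, outside the clique case,
exactness is proved only for continuous states. A separate literature limits
the strength of confounding through a sensitivity parameter
\citep{BrunsSmithZhou2023,Kausik2024,Tan2025}. Like Alvarez and Ferrando, we
use no such parameter.

Several tools are borrowed. The receivers form a variant of the elimination
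tree of sparse matrix theory \citep{Liu1990}. Passing information along a
bidirected path by sums of latent variables modulo an integer is the device of
\citet{Evans2021}; we adapt it to reproduce a prescribed observational law.
That continuity can remove the inequality restrictions of a latent-variable
model is known for instruments \citep{Pearl1995,Gunsilius2021}. The recursion
itself is robust dynamic programming \citep{Iyengar2005,NilimElGhaoui2005} on
an enlarged state. Throughout, $P$ is taken as known.

\paragraph{Organization.}
Section~\ref{sec:model} sets up the model. Section~\ref{sec:feasible}
constructs the feasible sets and compares them with the identified set.
Section~\ref{sec:bounds} gives the recursion and the sharpness theorems,
Section~\ref{sec:examples} works through two examples, and
Section~\ref{sec:conclusion} concludes. The longer proofs are in
Appendices~\ref{app:laws}--\ref{app:continuous}.

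\section{Causal Model}\label{sec:model}

\subsection{Variables, Causal Graph, and Regimes}

Let $T\geq1$. Until Theorem~\ref{thm:continuous}, the state spaces
$\cS_0,\ldots,\cS_T$ are finite; the treatment space $\cA$ is always finite.
Following \citet{AF2026}, we fix a family $\bS$ of nonempty successor sets
$\cS_{t+1}(s,a)\subseteq\cS_{t+1}$, and we discard any element of $\cS_{t+1}$
that lies in none of them. The outcome is $Y=y(S_T)$ for a known real function
$y$. The set $\bV$ of observed variables is ordered by time,
\[
S_0\prec A_0\prec S_1\prec\cdots\prec A_{T-1}\prec S_T .
\]
For $C\subseteq\bV$, the sets $C_{\prec X}$ and $C_{\preceq X}$ consist of the
members of $C$ before $X$ and up to $X$.

The graph $G$ has directed edges $S_t\to A_t$, $S_t\to S_{t+1}$ and
$A_t\to S_{t+1}$, together with an \emph{arbitrary} set of bidirected edges.
The word ``parent'' refers to directed edges. The words ``edge'', ``adjacent'',
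``path'', ``component'' and ``clique'' refer from now on to bidirected edges.

\begin{definition}[Admissible models]\label{def:models}
A structural causal model compatible with $G$ and $\bS$ has finitely many
latent variables, each attached to a clique of $G$, and equations
\begin{equation}\label{eq:scm}
\begin{aligned}
S_0&=f^S_0(U_{S_0},\varepsilon^S_0),\qquad
A_t=f^A_t(S_t,U_{A_t},\varepsilon^A_t),\\
S_{t+1}&=f^S_{t+1}(S_t,A_t,U_{S_{t+1}},\varepsilon^S_{t+1})
\in\cS_{t+1}(S_t,A_t).
\end{aligned}
\end{equation}
Here $U_X$ collects the latent variables whose clique contains $X$. All latent
variables and noise terms are mutually independent. We write $\cM(P,G,\bS)$
for the set of such models $M$ with observational law $P_M=P$, and assume that
it is nonempty.
\end{definition}

A regime is a sequence of maps $d_t:\cS_t\to\cA$. Substituting $A_t=d_t(S_t)$
for the treatment equations gives a law $P^d_M$ of $(S_0,\ldots,S_T)$ and a
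value $V^d_M=\E^{P^d_M}[Y]$. The causal identified set is
\[
\cI^d(P,G,\bS)=\{P^d_M:M\in\cM(P,G,\bS)\}.
\]

Call $t\in\{0,\ldots,T-1\}$ a \emph{cut} if no edge joins a variable
$\preceq S_t$ to a variable $\succ S_t$. The following assumption is maintained
throughout. It lets the state forget the past only at times that no confounder
spans.

\begin{assumption}[Recall]\label{ass:recall}
If $t\in\{1,\ldots,T-1\}$ is not a cut, then the sets $\cS_t(s,a)$ are pairwise
disjoint. Thus $S_t$ determines $(S_{t-1},A_{t-1})$.
\end{assumption}

For full-history states $S_t=(L_0,A_0,\ldots,A_{t-1},L_t)$, the assumption
holds in every graph. In a contemporaneous graph every time is a cut, so the
assumption is empty and Definition~\ref{def:models} gives the model class of
\citet{AF2026}.

Splitting $\bV$ after $S_t$ at each cut $t$ produces \emph{blocks}, with no
edge between different blocks. The \emph{record} of a variable consists of the
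values of the earlier variables in its block and of the state just before that
block, if there is one. By Assumption~\ref{ass:recall}, the parents of a
variable determine its record. A record or trajectory \emph{follows $d$} if
$a_t=d_t(s_t)$ for each treatment in it.

\subsection{The Observational and Post-Intervention Factorizations}

Averaging \eqref{eq:scm} over the noise term of $X$ gives a kernel
$\mu_X(\cdot\mid\mathrm{pa}_X,U_X)$, the \emph{mechanism} of $X$. A model may
be specified through its mechanisms. Fix a model and a trajectory allowed by
$\bS$, and put
\[
\phi_X=\mu_X(x\mid\mathrm{pa}_X,U_X),\qquad
\Phi[C]=\E\prod_{X\in C}\phi_X ,
\]
where $x$ and $\mathrm{pa}_X$ are read from the trajectory. These are the
c-factors of \citet{TianPearl2002}. Independence of the latent variables and
the bound $\phi_{A_t}\leq1$ give two rules:
\begin{enumerate}[label=(F\arabic*),leftmargin=3em]
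\item\label{F1} $\Phi[C\cup C']=\Phi[C]\,\Phi[C']$ if $C$ and $C'$ are disjoint
and no edge joins them;
\item\label{F2} removing treatments from $C$ does not decrease $\Phi[C]$.
\end{enumerate}

\begin{lemma}\label{lem:factor}
Let $H$ be the block of $X$ and let $H^S$ be the set of states in $H$. Whenever
the conditioning event has positive probability,
\begin{align}
P_M(x\mid\text{earlier values})&=\Phi[H_{\preceq X}]/\Phi[H_{\prec X}],
\label{eq:obs}\\
P^d_M(s_k\mid s_0,\ldots,s_{k-1})&=\Phi[H^S_{\preceq S_k}]/\Phi[H^S_{\prec S_k}],
\label{eq:int}
\end{align}
where in \eqref{eq:int} $X=S_k$ and the trajectory follows $d$. Under both
laws, each variable depends on the past only through its parents.
\end{lemma}

\begin{proof}
Conditioning on the latent variables shows that the prefix ending at $X$ has
$P_M$-probability $\Phi[\bV_{\preceq X}]$, and that
$P^d_M(s_0,\ldots,s_k)=\Phi[\{S_0,\ldots,S_k\}]$. In the ratios of successive
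terms, the earlier blocks cancel by \ref{F1}. What remains involves only the
value of $X$ and its record, and the record is a function of the parents.
\end{proof}

\section{Local Feasible Sets}\label{sec:feasible}

\subsection{Receivers}

Let $D(X)$ be the component of $X$ in the subgraph induced on
$\bV_{\preceq X}$.

\begin{definition}[Receivers and chains]\label{def:receiver}
The \emph{receiver} $\nu(X)$ is the first state after $X$ that is adjacent to a
member of $D(X)$. If there is none, we write $\nu(X)=\infty$ and regard
$\infty$ as later than every variable. The \emph{chain} of $X$ is
$\{X,\nu(X),\nu(\nu(X)),\ldots\}$, stopped before $\infty$. The set of variables
whose chain contains $S_k$ is denoted by $F_k$.
\end{definition}

The map $\nu$ defines a forest in which treatments are leaves and $F_k$ is the
subtree rooted at $S_k$. Each chain stays in one block, and
$D(X)\subseteq D(\nu(X))$.

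\begin{lemma}\label{lem:graph}
Let $X\preceq S_k$.
\begin{enumerate}[label=(\roman*)]
\item If $D(X)$ meets $F_k$, then $X\in F_k$.
\item If $X$ is adjacent to a state in $F_k$, then $X\in F_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
We first show that every state $S\succ X$ adjacent to $D(X)$ lies on the chain
of $X$. Indeed $\nu(X)\preceq S$. If the inequality is strict, then $S$ is
adjacent to $D(\nu(X))\supseteq D(X)$, and we repeat the argument with
$\nu(X)$.

(i) We may assume $X\prec S_k$. Take $X'\in D(X)\cap F_k$, and let $X''$ be the
last member of its chain with $X''\preceq X$. The connected set $D(X'')$
contains $X'$, so it lies in $D(X)$. Hence $\nu(X'')$ is a state after $X$ that
is adjacent to $D(X)$, and it lies on the chain of $X$. Its own chain contains
$S_k$.

(ii) Let $S\in F_k$ be the adjacent state. If $S\prec X$, then $S\in D(X)$ and
(i) applies. If $S\succ X$, then $S$ lies on the chain of $X$.
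\end{proof}

\subsection{The Interventional Ambiguity Set}

Fix $d$. For $k\geq1$ and $s\in\cS_{k-1}$, say that the \emph{cell} of $S_k$ at
$s$ is \emph{observed} if $P(S_{k-1}=s,A_{k-1}=d_{k-1}(s))>0$. Write
$\cS^d_k(s)=\cS_k(s,d_{k-1}(s))$ and
\begin{align*}
\alpha_t(s)&=P(A_t=d_t(s)\mid S_t=s),\\
p_k(\cdot\mid s)&=P(S_k\in\cdot\mid S_{k-1}=s,A_{k-1}=d_{k-1}(s)),
\end{align*}
with the value zero when the conditioning event is null. Let $o_k(s)$ be the
indicator that the cell is observed. To include $k=0$, put $S_{-1}=*$,
$\cS^d_0(*)=\cS_0$, $o_0=1$ and $p_0(\cdot\mid*)=P(S_0\in\cdot)$. Arguments are
omitted when they can be read from a trajectory.

Consider candidate kernels $q_k(\cdot\mid s)\in\Delta(\cS^d_k(s))$, where
$\Delta$ denotes the probability simplex. After a prefix
$(s_0,\ldots,s_{k-1})$ to which they give positive probability, define
\begin{equation}\label{eq:lambda}
w_k=o_k\prod_{t:\,\nu(A_t)=S_k}\alpha_t,\qquad
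\lambda_k=o_k\prod_{A_t\in F_k}\alpha_t
\prod_{S_j\in F_k,\ j<k}\frac{p_j}{q_j}.
\end{equation}
Both quantities involve only the record of $S_k$, so they are functions of
$s_{k-1}$. The first does not involve $q$ and is defined at every $s_{k-1}$. If
a cell is observed, so are the earlier cells in its block. Therefore
\begin{equation}\label{eq:lambdarec}
\lambda_k=w_k\prod_{j:\,\nu(S_j)=S_k}\rho_j,
\qquad\text{where }\rho_j=\lambda_jp_j/q_j .
\end{equation}

\begin{definition}[Ambiguity set]\label{def:ambiguity}
The set $\cP^d$ consists of the laws
$Q(s_0,\ldots,s_T)=\prod_{k=0}^Tq_k(s_k\mid s_{k-1})$, with
$q_k(\cdot\mid s)\in\Delta(\cS^d_k(s))$, such that
\begin{equation}\label{eq:feasible}
q_k(\cdot\mid s_{k-1})\geq\lambda_k\,p_k(\cdot\mid s_{k-1})
\end{equation}
for every $k$ and after every prefix of positive $Q$-probability.
\end{definition}

Condition \eqref{eq:feasible} describes a Manski polytope with $\lambda_k$ in
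place of the propensity. Since $\lambda_k$ depends on earlier kernels, the
choices at different cells are no longer free of one another. A change of
parameters makes them so.

\begin{definition}[Switching process]\label{def:switch}
Choose any kernels $r_k(\cdot\mid s)\in\Delta(\cS^d_k(s))$. Generate the states
in order, declaring each one \emph{held} or \emph{released}. If $S_k$ is the
receiver of a released state, it is released. Otherwise a fresh coin makes it
held with probability $w_k(S_{k-1})$ and released with the remaining
probability. A held state is drawn from $p_k(\cdot\mid S_{k-1})$ and a released
state from $r_k(\cdot\mid S_{k-1})$.
\end{definition}

\begin{proposition}\label{prop:switch}
The laws of switching processes are exactly the members of $\cP^d$.
\end{proposition}

\begin{proof}
Let $\cJ_k=\{j\leq k:\nu(S_j)\succ S_k\}$. For a switching process we prove two
claims by induction on $k$. The transition at step $k$ is
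\begin{equation}\label{eq:mixture}
q_k=\lambda_kp_k+(1-\lambda_k)r_k ;
\end{equation}
and given $s_0,\ldots,s_k$, the states $S_j$ with $j\in\cJ_k$ are held
independently, with probabilities $\rho_j$.

Both claims are clear for $k=0$. For $k\geq1$, condition on
$s_0,\ldots,s_{k-1}$. The states with receiver $S_k$ are those indexed by
$\cJ_{k-1}\setminus\cJ_k$. By \eqref{eq:lambdarec}, $S_k$ is held with
probability $\lambda_k$, which gives \eqref{eq:mixture}. The status and value
of $S_k$ are independent of the statuses indexed by $\cJ_{k-1}\cap\cJ_k$, so
Bayes' rule gives the second claim. By \eqref{eq:mixture}, the law lies in
$\cP^d$.

Conversely, let $Q\in\cP^d$. Condition \eqref{eq:feasible} gives
$\rho_j\leq1$, and hence $\lambda_k\leq1$. At states of positive probability
with $\lambda_k<1$, put $r_k=(q_k-\lambda_kp_k)/(1-\lambda_k)$, and elsewhere
choose $r_k$ arbitrarily. If $\lambda_k=1$, then $q_k=p_k$. By
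\eqref{eq:mixture} and induction, the switching process has law $Q$.
\end{proof}

\begin{theorem}[The identified set]\label{thm:laws}
Fix a regime $d$.
\begin{enumerate}[label=(\alph*)]
\item For every graph $G$, $\ \cI^d(P,G,\bS)\subseteq\cP^d$.
\item If the chain of every treatment is a clique of $G$, then
$\cI^d(P,G,\bS)=\cP^d$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:laws}.
\end{proof}

No positivity is assumed. Part (b) covers every graph whose components are
cliques, however they interleave in time. It also covers the following graphs.

\begin{corollary}[Persistent confounding of treatments]\label{cor:habit}
Let $G$ be obtained from a contemporaneous graph $G_0$ by adding any edges
whose later endpoint is a treatment. Then $\cI^d(P,G,\bS)$ is the rectangular
default set that \citet{AF2026} construct from $P$, $G_0$ and $\bS$.
\end{corollary}

\begin{proof}
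The only possible earlier neighbour of $S_{t+1}$ is $A_t$. Thus no state has a
receiver, and $\nu(A_t)$ is $S_{t+1}$ or $\infty$ according to whether
$A_t\lr S_{t+1}$ is present. Theorem~\ref{thm:laws}(b) applies. At an observed
cell, \eqref{eq:feasible} reads $q_{t+1}\geq\alpha_tp_{t+1}$ if the edge is
present and $q_{t+1}=p_{t+1}$ if it is absent. At other cells it is vacuous.
These are the default sets, because the upper Manski inequalities follow from
the lower ones and normalization.
\end{proof}

The case $G=G_0$ is Theorem~3.8 of \citet{AF2026}.

\section{Causal Bounds via Backward Induction}\label{sec:bounds}

\subsection{Regime Evaluation}

Just before step $k$ of a switching process, let $B\subseteq\{S_k,\ldots,S_T\}$
be the set of future receivers of the states released so far. After the step,
this set becomes $B^-=B\setminus\{S_k\}$ if $S_k$ is held and
$B^+=B^-\cup\{\nu(S_k)\}$ if it is released. Nothing is added when
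$\nu(S_k)=\infty$.

Set $\overline V_T(s,\varnothing)=y(s)$. For $k=T,\ldots,0$, with
$w=w_k(s)\ind\{S_k\notin B\}$, define
\begin{equation}\label{eq:recursion}
\overline V_{k-1}(s,B)
=w\sum_{s'}p_k(s'\mid s)\,\overline V_k(s',B^-)
+(1-w)\max_{s'\in\cS^d_k(s)}\overline V_k(s',B^+).
\end{equation}
Define $\underline V$ in the same way with a minimum, and put
\[
\overline\theta^d=\overline V_{-1}(*,\varnothing),\qquad
\underline\theta^d=\underline V_{-1}(*,\varnothing).
\]
If at most $c$ future states are receivers of past states at any one time, at
most $2^c$ sets $B$ arise at each step. For a contemporaneous graph $c=0$, and
\eqref{eq:recursion} is the default recursion of \citet{AF2026}.

A \emph{selector} $z$ chooses a \emph{target} $z_k(s,B)\in\cS^d_k(s)$ for each
$k\geq1$, $s$ and $B$. Let $Q^z$ be the law generated as in
Definition~\ref{def:switch} when each released state is set to its target.
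Because the target may depend on $B$, this law need not belong to $\cP^d$.

\begin{theorem}[Backward induction]\label{thm:dp}
For every graph $G$ and every $M\in\cM(P,G,\bS)$,
\[
\min_z\E^{Q^z}[Y]=\underline\theta^d\leq V^d_M\leq\overline\theta^d
=\max_z\E^{Q^z}[Y].
\]
Both bounds are attained in $\cM(P,G,\bS)$ if the chain of every treatment is a
clique and $\nu(S_k)\in\{S_{k+1},\infty\}$ for $1\leq k<T$.
\end{theorem}

\begin{proof}
Let released states be drawn from any kernels that depend on $(s,B)$. The pair
formed by the current state and $B$ is then a Markov chain. By downward
induction, the conditional mean of $Y$ is at most $\overline V_k(s,B)$, with
equality when all targets are maximizers in \eqref{eq:recursion}. These
processes include all $Q^z$. By Theorem~\ref{thm:laws}(a) and
Proposition~\ref{prop:switch}, they also include $P^d_M$. The lower bound is
symmetric.

Under the additional conditions, $B\subseteq\{S_k\}$ before step $k$, so $B^+$
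does not depend on $B$. An optimal selector can then ignore $B$. Its law is
that of a switching process, and Theorem~\ref{thm:laws}(b) realizes it.
\end{proof}

\subsection{Sharpness}

In a general graph, \eqref{eq:recursion} seems to concede too much. The target
may depend on the hidden status of unrelated states, and a state is allowed to
release a receiver with which it shares no latent variable. Both concessions
cost little when no single value of a state has much probability. The target is
then rarely observed, so landing on it is almost a public announcement of
release. The receiver must still behave as the data require for the few
individuals who reach the target naturally, and it can recognize them by a rare
signal relayed along a path. Only a condition on the treatments remains.

\begin{definition}[Anchored graphs]\label{def:anchored}
The graph $G$ is \emph{anchored} if every treatment $A_t$ with
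$\nu(A_t)\neq\infty$ is joined to $\nu(A_t)$ by a path whose interior vertices,
if any, are states earlier than $A_t$.
\end{definition}

An edge $A_t\lr S_{t+1}$ makes $S_{t+1}$ the receiver of $A_t$ and is itself
such a path. Hence every graph that contains all $T$ contemporaneous edges is
anchored. For an example that is not anchored, take the two edges
$A_0\lr A_1\lr S_2$.

\begin{theorem}[Finite states]\label{thm:finite}
Let $\delta$ be the largest value of $p_k(s'\mid s)$ over $0\leq k\leq T$ and
all $s,s'$.
\begin{enumerate}[label=(\alph*)]
\item Suppose that $G$ is anchored. Let $N\geq9T^3$ be an integer with
$\delta\leq N^{-(2T+1)}$ and $\alpha_t(s)\leq1-T^2/N$ for all $t,s$. For every
selector $z$, some $M\in\cM(P,G,\bS)$ has $P^d_M$ within total variation
distance $9T^3/N$ of $Q^z$. Consequently, both
\[
\overline\theta^d-\sup_MV^d_M\qquad\text{and}\qquad
\inf_MV^d_M-\underline\theta^d
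\]
lie between $0$ and $9T^3(\max y-\min y)/N$.
\item Suppose that $G$ is not anchored. For every $n\geq1$ there is a
full-history problem with $\alpha_t\equiv\frac12$, $\delta=1/(2n)$ and binary
$Y$ in which
\[
\inf_MV^d_M-\underline\theta^d\geq2^{-(4T+1)} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix~\ref{app:finite}.
\end{proof}

The model in part (a) reproduces $P$ exactly, and each of its latent variables
has only two children. The exponent $2T+1$ is a crude bound over all graphs.
The proof allows it to be replaced by $2$ when every variable that has a
receiver is adjacent to it.

With continuous states the error disappears. By the \emph{continuous setting}
we mean the following. States are full histories whose covariates $L_k$ take
values in Euclidean spaces. The maps $d_t$ and $y$ are Borel, and $y$ is
bounded. Versions of the observed kernels are fixed, every $p_k(\cdot\mid s)$
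is atomless, and $0<\alpha_t(s)\leq1-\gamma$ for some $\gamma>0$. In place of
the successor-set restriction, each state mechanism must be absolutely
continuous with respect to the observed kernel at the same parent values. Let
$\cM(P,G)$ be the resulting class of models with $P_M=P$. In
\eqref{eq:recursion}, the sum becomes an integral, and the maximum or minimum
becomes an essential supremum or infimum under $p_k(\cdot\mid s)$.

\begin{theorem}[Exact sharpness under persistent confounding]
\label{thm:continuous}
In the continuous setting, $\underline\theta^d\leq V^d_M\leq\overline\theta^d$
for every graph $G$ and every $M\in\cM(P,G)$. The equalities
\[
\underline\theta^d=\inf_{M\in\cM(P,G)}V^d_M,\qquad
\overline\theta^d=\sup_{M\in\cM(P,G)}V^d_M
\]
hold for all $P$, $d$ and $y$ if and only if $G$ is anchored.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:continuous}.
\end{proof}

\begin{remark}[An error term is needed for finite states]\label{rem:gap}
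Take $T=2$, full histories, and the anchored graph $A_0\lr S_1\lr S_2$. Let the
covariates be uniform on $\{1,\ldots,n\}$ and the treatments be fair coins, all
independent. For $Y=\ind\{L_1=L_2=1\}$ the recursion gives
$\overline\theta^d=\frac1{2n^2}+\frac12$. Consider any admissible model and any
trajectory that follows $d$ and has $Y=1$. Since $\phi_{A_0}$ and $\phi_{S_2}$
are independent,
\[
\tfrac12(1-\E\phi_{S_2})\geq\E[\phi_{A_0}\phi_{S_1}(1-\phi_{S_2})]
=\frac{n-1}{2n^2},\qquad
\E[\phi_{S_1}\phi_{S_2}]\leq\frac1{2n^2}+\tfrac12\E\phi_{S_2}.
\]
Averaging over $L_0$ gives $V^d_M\leq\overline\theta^d-(n-1)/(2n^2)$. This is a
form of the instrumental inequality of \citet{Pearl1995}.
\end{remark}

\begin{remark}[Graphs that are not anchored]
Adding the edges $A_t\lr\nu(A_t)$ changes no cut and no receiver, because each
new edge can be replaced in a path by an old path whose interior precedes
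$A_t$. The enlarged graph is anchored. In the continuous setting, the bounds
for any graph are therefore the sharp bounds for a graph with at most $T$
further edges.
\end{remark}

\section{Numerical Examples}\label{sec:examples}

\subsection{HIV Antiretroviral Treatment}

\citet[Section~5.1]{AF2026} analyse the two-period data of \citet{Naimi2017}
with the single edge $A_0\lr S_1$. For always-treat they report
$\alpha_0=\frac12$, a plug-in mean CD4 count of $150.059$, and the sharp
interval $[140.120,156.445]$.

Suppose first that the initial confounder also influences the second treatment,
which adds $A_0\lr A_1$ and $S_1\lr A_1$. By Corollary~\ref{cor:habit}, their
interval remains valid and sharp.

Suppose instead that it also influences the CD4 count, so that
$\{A_0,S_1,S_2\}$ is a clique. Then $\nu(A_0)=S_1$, $\nu(S_1)=S_2$ and
$\nu(A_1)=\infty$. If the possible counts range from $c_{\min}$ to $c_{\max}$,
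Theorem~\ref{thm:dp} gives the sharp interval
\[
\bigl[\,75.03+\tfrac12c_{\min},\ 75.03+\tfrac12c_{\max}\,\bigr].
\]

\subsection{A Six-Stage Study with Continuous Covariates}

Let $T=6$. Under $P$, let the covariates be uniform on $[0,1]$ and let each
treatment equal $1$ with probability $0.9$, all independently. Take
$d\equiv1$ and $Y=\frac16\sum_{k=1}^6L_k$. If $F_k$ contains $n_k$ treatments,
then $S_k$ is held with probability $0.9^{n_k}$, whatever the targets. The
recursion therefore gives the endpoints
\[
\frac12\pm\frac1{12}\sum_{k=1}^6\bigl(1-0.9^{n_k}\bigr).
\]
Table~\ref{tab:six} evaluates them for six graphs. Each contains all the edges
$A_t\lr S_{t+1}$, so each interval is sharp by Theorem~\ref{thm:continuous}.

\begin{table}[ht]
\centering
\caption{Sharp bounds when further edges are added to the fully contemporaneous
graph.}
\label{tab:six}
\begin{tabular}{lcc}
\toprule
Added edges & $(n_1,\ldots,n_6)$ & $[\underline\theta^d,\overline\theta^d]$\\
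\midrule
None & $(1,1,1,1,1,1)$ & $[0.4500,\,0.5500]$\\
All $A_t\lr A_{t+1}$ & $(1,1,1,1,1,1)$ & $[0.4500,\,0.5500]$\\
$S_1\lr S_6$ & $(1,1,1,1,1,2)$ & $[0.4425,\,0.5575]$\\
All $A_t\lr A_{t+1}$, and $S_1\lr S_6$ & $(1,1,1,1,1,6)$ & $[0.4193,\,0.5807]$\\
All $S_k\lr S_{k+2}$ & $(1,1,2,2,3,3)$ & $[0.4065,\,0.5935]$\\
All $A_t\lr S_{t+2}$ & $(1,2,3,4,5,6)$ & $[0.3514,\,0.6486]$\\
\bottomrule
\end{tabular}
\end{table}

Confounding between treatments costs nothing by itself, but it widens the
interval once $S_1\lr S_6$ is present. The last graph gives the same interval
as the complete graph. Thus confounders that each last only two stages can be
as damaging as unrestricted confounding.

\section{Conclusion}\label{sec:conclusion}

Sharp bounds by backward induction do not require contemporaneous confounding.
Once the state retains the relevant history, the graph enters our bounds only
through its receivers. The bounds are valid in every graph, and with continuous
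states they are sharp precisely in the anchored graphs. With finite states we
have the exact identified set under a clique condition and an explicit error
bound in all anchored graphs.

Three questions remain open. We have not found the sharp bounds in graphs that
are not anchored. The rate in Theorem~\ref{thm:finite}(a) is not claimed to be
optimal, and it is uninformative for coarse states. Finally, we have not
treated maximin selection. A regime cannot observe the set $B$, so inserting a
maximum over treatments into the lower recursion need not produce an admissible
rule.

\appendix

\section{Proof of Theorem~\ref{thm:laws}}\label{app:laws}

\begin{proof}[Proof of part (a)]
Fix $M\in\cM(P,G,\bS)$. By Lemma~\ref{lem:factor}, $P^d_M$ is Markov; call its
kernels $q_k$. They respect $\bS$, and $q_0=p_0$. Condition
\eqref{eq:feasible} is vacuous at a cell that is not observed. So let $k\geq1$,
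fix a prefix of positive $P^d_M$-probability that ends at an observed cell of
$S_k$, and extend it by any $s_k\in\cS^d_k(s_{k-1})$.

Let $H$ consist of the variables up to $S_k$ in the block of $S_k$. For
$X\in H$, let $p_X$ be the observed probability of its value given its parents,
so that $p_{A_t}=\alpha_t$ and $p_{S_j}=p_j$. Some prefix of positive
$P$-probability ends at the same cell and hence has the same record. Thus
\eqref{eq:obs} applies to every $X\in H$, and $p_X>0$ for $X\prec S_k$. By
\ref{F1}, whenever $D(X)\subseteq C\subseteq H$,
\begin{equation}\label{eq:tian}
\frac{\Phi[C_{\preceq X}]}{\Phi[C_{\prec X}]}
=\frac{\Phi[D(X)]}{\Phi[D(X)\setminus\{X\}]}
=\frac{\Phi[H_{\preceq X}]}{\Phi[H_{\prec X}]}=p_X .
\end{equation}

Put $Z=H\setminus F_k$, and let $F^S_k$ be the set of states in $F_k$. By
Lemma~\ref{lem:graph}(i), $D(X)\subseteq Z$ for every $X\in Z$. Multiplying
\eqref{eq:tian} over $X\in C$, for $C=Z$ and for $C=H$, gives
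\[
\Phi[Z]=\prod_{X\in Z}p_X>0,\qquad\Phi[H]=\prod_{X\in H}p_X .
\]
By Lemma~\ref{lem:graph}(ii), no edge joins $F^S_k$ to $Z$. For $S_j\in F^S_k$,
the states of $Z$ therefore cancel from \eqref{eq:int}, and multiplying these
ratios gives $\Phi[F^S_k]=\prod_{S_j\in F_k}q_j$. Now \ref{F1} and \ref{F2}
yield
\begin{equation}\label{eq:key}
\Phi[Z]\prod_{S_j\in F_k}q_j=\Phi[Z\cup F^S_k]\geq\Phi[H]
=\Phi[Z]\prod_{X\in F_k}p_X .
\end{equation}
Dividing by $\Phi[Z]$ and by the positive factors $q_j$ with $j<k$ gives
\eqref{eq:feasible}.
\end{proof}

\begin{proof}[Proof of part (b)]
By Proposition~\ref{prop:switch}, it suffices to realize a switching process
with given kernels $r_k$. Attach an independent uniform variable
$U_t\in(0,1]$ to the chain of each $A_t$, which is a clique. When
$P(S_t=s)>0$, generate $A_t$ from $U_t$ with its observed conditional law, in
such a way that $A_t=d_t(s)$ exactly when $U_t\leq\alpha_t(s)$.

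Draw $S_k$ from $r_k$ if its record follows $d$ and, in addition, either its
cell is not observed or $U_t>\alpha_t(s_t)$ for some $A_t\in F_k$. In all other
cases, draw $S_k$ from its observed conditional law. These draws use private
noise. Mechanisms that are still undefined, at null parent values, are chosen
arbitrarily subject to $\bS$. The model is compatible with $G$, because $S_k$
lies on the chain of every $A_t\in F_k$ and its record contains $s_t$.

Consider the model in which the option $r_k$ is deleted. It has law $P$ by
Lemma~\ref{lem:factor}. Along its observational run, the condition for using
$r_k$ almost surely never occurs: a visited cell is observed, and
$A_t=d_t(S_t)$ implies $U_t\leq\alpha_t(S_t)$. The two models therefore have
the same observational run, and $P_M=P$.

Under the intervention every record follows $d$. Say that the coin of $S_k$
succeeds if its cell is observed and $U_t\leq\alpha_t(S_t)$ whenever
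$\nu(A_t)=S_k$. No earlier state reads these $U_t$, so the coin succeeds with
conditional probability $w_k$. The state $S_k$ is drawn from $p_k$ exactly when
the coins of all states in $F_k$ succeed. This is the switching process.
\end{proof}

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

\subsection{Anchored Graphs}\label{app:construct}

Fix a selector $z$ and put $\eta=T^2/N\leq1/9$. We construct a model, check
that it reproduces $P$, and couple its interventional law with $Q^z$.

\paragraph{Step 1: latent variables.}
For each $X\neq S_0$ with $\nu(X)\neq\infty$, choose a path from $X$ to
$\nu(X)$ whose interior vertices precede $X$. If $X$ is a treatment, choose the
interior vertices to be states, as Definition~\ref{def:anchored} permits.
Number the edges of each path starting from $X$. Each edge of each path gets
its own independent latent variable, attached to the two endpoints of that
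edge.
\begin{itemize}
\item A path from a state carries \emph{bits} $\beta_1,\beta_2,\ldots$, each
equal to $1$ with probability $1/N$.
\item A path from a treatment carries \emph{keys} $K_1,K_2,\ldots$, each
uniform on $\mathbb Z_N=\{0,\ldots,N-1\}$. The \emph{difference} at the
interior vertex between edges $i$ and $i+1$ is $K_{i+1}-K_i$ modulo $N$.
\end{itemize}
On a key path, the differences together with the first key are independent and
uniform. The same holds with the last key in place of the first.

Let $e_k$ be the length of the path from $S_k$, or zero if there is none. Let
$m_k$ be the number of key paths with $S_k$ as an interior vertex. Then
$e_0=e_T=0$, $e_k\leq2k+1$ and $m_k\leq T-k$. Hence $m_k+e_k\leq2T$, and
\begin{equation}\label{eq:small}
\delta N^{m_k+e_k}\leq1/N\leq\eta .
\end{equation}
This is the only use of the hypothesis on $\delta$. There are at most
$\sum_{k=1}^{T-1}(2k+1)<T^2$ bits, so the event $\Omega_0$ that all bits vanish
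has probability at least $1-\eta$.

\paragraph{Step 2: targets and default mechanisms.}
Along a record that follows $d$, compute a set $\widehat B$ as follows. It is
empty at the start of the block. For $k\geq1$, call $z_k(s_{k-1},\widehat B)$
the target of $S_k$. Replace $\widehat B$ by $\widehat B^+$ if $s_k$ equals the
target, and by $\widehat B^-$ otherwise. The state $S_0$ has no target. Thus
$\widehat B$ and the target are functions of the record, and $S_k\in\widehat B$
exactly when some state with receiver $S_k$ took its target.

We define the mechanisms in time order. Step~3 designates certain values as
\emph{regular}. A record is regular if all earlier variables in the block took
regular values. There are three cases for a variable $X$.
\begin{enumerate}[label=(\Roman*)]
\item The parent values have $P$-probability zero. A state whose record follows
$d$ takes its target. Other choices are arbitrary subject to $\bS$.
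\item The parent values have positive probability and the record is not
regular. Then $X$ is drawn from its observed conditional law by private noise.
\item The parent values have positive probability and the record is regular.
This case is treated in Steps~3 and~4, where $p$ denotes the observed
conditional law of $X$.
\end{enumerate}

\paragraph{Step 3: regular values and their licences.}
Each regular value $x$ gets a \emph{licence} $\Lambda_x$, an event determined
by $U_X$. In the observational run, $x$ will occur only on this event. Let
$\Lambda$ be the intersection of the licences of the earlier values in the
block, and put $\ell_x=\Pr(\Lambda_x\mid\Lambda)$. The estimates below show
that $\ell_x>0$, so $\Pr(\Lambda)>0$ by induction. Each licence will be an
intersection of conditions that concern one path each. Distinct paths therefore
remain independent given $\Lambda$.

Every licence of $X$ includes the \emph{relay condition}: $\beta_i\leq
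\beta_{i+1}$ on each bit path where $X$ is the interior vertex between edges
$i$ and $i+1$. Such a path starts from a variable later than $X$, so $\Lambda$
imposes only relay inequalities on it. All these inequalities hold when its
bits vanish. The relay condition thus has conditional probability
$\sigma\geq1-\eta$ given $\Lambda$.

\emph{Treatments.} The only regular value of $A_t$ is $x=d_t(s_t)$. Let
$\tau_t$ be the least positive integer with $(1-\eta)\tau_t\geq N\alpha_t$.
Since $\alpha_t\leq1-\eta$, we have $\tau_t\leq N$ and
\begin{equation}\label{eq:tau}
\alpha_t\leq\tau_t/N\leq\alpha_t+2\eta .
\end{equation}
The licence consists of the relay condition and, if $A_t$ has a receiver, the
condition $K_1<\tau_t$ on its own path. On that path $\Lambda$ constrains only
differences. Hence $\ell_x\geq\sigma\tau_t/N\geq\alpha_t$.

\emph{States.} Write $m=m_k$. Among the successors other than the target,
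choose disjoint sets $C_c$, for $c\in\mathbb Z_N^m$, with
\begin{equation}\label{eq:cells}
(1-3\eta)N^{-m}\leq p(C_c)\leq(1-2\eta)N^{-m}.
\end{equation}
They can be filled one after another, because by \eqref{eq:small} each point
has mass at most $\eta N^{-m}$ and the available mass is at least $1-\eta$. The
points of $C_c$ are called \emph{ordinary} and have \emph{label} $c$. The
target has label $0$. The regular values are the ordinary points and the
target.

The licence of a regular value consists of the relay condition and the
condition that the $m$ differences at $S_k$ equal its label. If $e_k>0$, the
licence of the target also requires $\beta_1=1$ on the path from $S_k$. Given
$\Lambda$, the differences at $S_k$ are uniform. On the path from $S_k$,
$\Lambda$ imposes only relay inequalities, and these hold when all $e_k$ bits
equal $1$. Therefore
\begin{equation}\label{eq:ell}
\ell_x=\sigma N^{-m}\ \text{ for ordinary }x,\qquad
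\ell_x\geq\sigma N^{-m-e_k}\ \text{ for the target }x .
\end{equation}

For treatments and states alike, at every value of the latent variables,
\begin{equation}\label{eq:subprob}
\sum_{x\text{ regular}}p(x)\,\ind_{\Lambda_x}/\ell_x\leq1 .
\end{equation}
For a treatment this follows from $\ell_x\geq\alpha_t$. For a state, at most
one label is licensed, so \eqref{eq:small}, \eqref{eq:cells} and \eqref{eq:ell}
bound the sum by $(1-2\eta+\eta)/\sigma\leq1$.

\paragraph{Step 4: mechanisms in case (III).}
The state $S_k$ raises an \emph{alarm} if one of the following occurs.
\begin{itemize}
\item A state with receiver $S_k$ took its target, and the last bit on its path
is $0$.
\item For a treatment $A_t$ with receiver $S_k$, the \emph{decoded key} is at
least $\tau_t$. The decoded key is the last key on the path from $A_t$ minus,
modulo $N$, the label coordinates for that path of its interior states.
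\end{itemize}
The alarm is a function of the record and of $U_{S_k}$. On an alarm, $S_k$
takes its target.

A treatment, or a state with no alarm, takes each regular value $x$ with
probability $p(x)\ind_{\Lambda_x}/\ell_x$. This is possible by
\eqref{eq:subprob}. The remaining probability is divided in proportion to $p$
among the values that are not regular, whose total $p$-mass is at least $\eta$.
This completes a model $M$ compatible with $G$ and $\bS$.

\paragraph{Step 5: the observational law.}
No alarm occurs on $\Lambda$. Indeed, if a state with receiver $S_k$ took its
target, its licence gives $\beta_1=1$, and the relay conditions of the interior
vertices force the last bit to be $1$. For a treatment $A_t$ with receiver
$S_k$, the labels equal the differences, so the decoded key is $K_1<\tau_t$.

It follows by induction that the likelihood of a regular record, as a function
of the latent variables of the block, is a constant multiple of
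$\ind_\Lambda$. Earlier blocks involve other, independent latent variables.
Consider a prefix of positive probability that puts $X$ in case (III). Given
this prefix, the latent variables of the block have law
$\Pr(\cdot\mid\Lambda)$. A regular value $x$ then has conditional probability
\[
p(x)\Pr(\Lambda_x\mid\Lambda)/\ell_x=p(x),
\]
and the other values share the remainder in the correct proportions. In case
(II) the conditional law is $p$ by definition. By induction along $\bV$, case
(I) is never reached and every conditional law agrees with that of $P$. Hence
$P_M=P$.

\paragraph{Step 6: the interventional law.}
Intervene according to $d$ and condition on $\Omega_0$, which is independent of
the keys. Every relay condition holds, and the first kind of alarm occurs
exactly when $S_k\in\widehat B$. Apart from bits, $S_k$ reads only the
differences at $S_k$ and the last keys of the paths that end at $S_k$. These
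variables are independent and uniform, and they are independent of everything
read by earlier states.

In case (III), the conditional probability of no alarm given the earlier states
is therefore
\[
w'=\ind\{S_k\notin\widehat B\}\prod_{t:\,\nu(A_t)=S_k}\tau_t/N .
\]
The target has conditional probability at least $1-w'$. By \eqref{eq:ell}, each
ordinary $x$ has conditional probability $w'N^{-m_k}p(x)/\ell_x\geq w'p(x)$.

We couple this process, step by step, with the process defining $Q^z$. Say that
they \emph{agree} if their states have been equal so far, $\widehat B=B$, and
every value drawn in case (III) has been regular. Suppose that they agree
before step $k$. At a cell that is not observed, both move to the target and
update their sets to $B^+$, so agreement persists.

At an observed cell we are in case (III). Let $w=w_k\ind\{S_k\notin B\}$, and
let $j_k$ be the number of treatments with receiver $S_k$. By \eqref{eq:tau},
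$w\leq w'\leq w+2\eta j_k$. We can match a release under $Q^z$ with a move to
the target under $M$ with probability $1-w'$. For each ordinary $x$, we can
match a held draw of $x$ with the same value under $M$ with probability
$wp(x)$. Each match preserves agreement. By \eqref{eq:cells}, their total
probability is at least
\[
1-w'+w(1-3\eta)\geq1-3\eta-2\eta j_k .
\]
Summing the failure probabilities over $k=0,\ldots,T$ and adding
$\Pr(\Omega_0^c)$ bounds the total variation distance by
\[
3\eta(T+1)+2\eta T+\eta\leq9T\eta=9T^3/N .
\]
Applying this to the two optimal selectors of Theorem~\ref{thm:dp} proves part
(a).\qed

\subsection{Graphs That Are Not Anchored}\label{app:necessity}

Let $A_t$ violate Definition~\ref{def:anchored}, with $\nu(A_t)=S_k$. Under
$P$, let the covariates be uniform on $\{1,\ldots,2n\}$ and the treatments be
fair coins, all independent. Take $d\equiv1$ and
$Y=\ind\{L_0\leq n,\ldots,L_k\leq n\}$. Let $m\leq k$ be the number of
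treatments whose receiver is $\preceq S_k$.

Under any selector, the states $S_0,\ldots,S_k$ are all held and $Y=1$ with
probability $2^{-m-k-1}$. A selector whose targets have last covariate above
$n$ allows $Y=1$ in no other way. Hence $\underline\theta^d=2^{-m-k-1}$.

Fix $M\in\cM(P,G,\bS)$ and a trajectory that follows $d$. By \ref{F2}, it has
positive $P^d_M$-probability. Recall that
$\cJ_k=\{j\leq k:\nu(S_j)\succ S_k\}$. The sets $F_j$ with $j\in\cJ_k$
partition the set formed by $S_0,\ldots,S_k$ and the $m$ treatments above.
Since $\rho_j\leq1$ by Theorem~\ref{thm:laws}(a),
\begin{equation}\label{eq:product}
P^d_M(s_0,\ldots,s_k)
=\frac{2^{-m}(2n)^{-k-1}}{\prod_{j\in\cJ_k}\rho_j}
\geq\frac{2^{-m}(2n)^{-k-1}}{\rho_k}.
\end{equation}

Let $W$ be $\bV_{\preceq S_k}$ with the treatments of $F_k$ removed. The two
equalities in \eqref{eq:key}, multiplied by the factors of the earlier blocks,
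give $\rho_k=\Phi[\bV_{\preceq S_k}]/\Phi[W]$.

We claim that the component of $A_t$ in $W\cup\{A_t\}$ contains no variable
later than $A_t$. Otherwise, take a path in this set from $A_t$ to such a
variable, and stop it at its first vertex $X\succ A_t$. Then $A_t\in D(X)$, so
$X\in F_k$ by Lemma~\ref{lem:graph}(i). Since $X\in W$, it is a state. Walking
back along the path with Lemma~\ref{lem:graph}(ii) shows that every interior
vertex lies in $F_k\cap W$ and so is a state. Finally, $X$ is adjacent to
$D(A_t)$ and $X\preceq S_k=\nu(A_t)$, so $X=S_k$. The path is of the kind
required by Definition~\ref{def:anchored}, a contradiction.

Put $W'=W_{\prec A_t}$. By \ref{F2}, and then by the claim and \ref{F1},
\[
\rho_k\leq\frac{\Phi[W\cup\{A_t\}]}{\Phi[W]}
=\frac{\Phi[W'\cup\{A_t\}]}{\Phi[W']}.
\]
The set $W'$ lies between $\{S_0,\ldots,S_t\}$ and $\bV_{\prec A_t}$, and these
sets differ only by treatments. Therefore
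\begin{align*}
1-\rho_k
&\geq\frac{\E\bigl[(1-\phi_{A_t})\prod_{X\in W'}\phi_X\bigr]}{\Phi[W']}\\
&\geq\frac{\Phi[\bV_{\prec A_t}]-\Phi[\bV_{\preceq A_t}]}
{\Phi[\{S_0,\ldots,S_t\}]}
=\frac{(4n)^{-t-1}}{P^d_M(s_0,\ldots,s_t)} .
\end{align*}
There are $n^{t+1}$ prefixes with $L_0,\ldots,L_t\leq n$, and their
probabilities sum to at most one. By Jensen's inequality, the average of
$1/P^d_M(s_0,\ldots,s_t)$ over them is at least $n^{t+1}$. Use
$1/\rho_k\geq1+(1-\rho_k)$ in \eqref{eq:product} and sum over the $n^{k+1}$
sequences with $Y=1$. This gives
\[
V^d_M\geq\underline\theta^d\,(1+4^{-t-1}).
\]
Since $\underline\theta^d\geq2^{-2T-1}$ and $t+1\leq T$, part (b) follows.\qed

\section{Proof of Theorem~\ref{thm:continuous}}\label{app:continuous}

\emph{Validity.}
Let $g$ be the law of the states generated by the kernels $p_k$, and fix
$M\in\cM(P,G)$. For a state $X=S_k$, now let $\phi_X$ be a jointly measurable
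density of its mechanism with respect to $p_k$. For treatments, $\phi_X$ is
unchanged. Rules \ref{F1} and \ref{F2} still hold. For $g$-almost every
trajectory, the identity $P_M=P$ gives
\[
\Phi[\bV_{\preceq X}]=\prod_{A_t\preceq X}\alpha_t>0 ,
\]
while $\Phi[\{S_0,\ldots,S_k\}]$ is the density of $(S_0,\ldots,S_k)$ under
$P^d_M$ with respect to $g$, and is finite. By \ref{F2}, $\Phi$ is positive and
finite on every initial segment of $\bV$ with some treatments removed. By
\ref{F1}, the same holds on every union of components of such a set. All the
sets used in the proof of Theorem~\ref{thm:laws}(a) and in
Appendix~\ref{app:necessity} have this form.

The computation leading to \eqref{eq:key} thus applies with $p_j$ replaced by
$1$ and $q_j$ by $dq_j/dp_j$. It gives $dq_k/dp_k\geq\lambda_k$ almost
everywhere under $g$, and hence under $P^d_M$. The proof of
Proposition~\ref{prop:switch}, with Bayes' rule for densities, represents
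$P^d_M$ as a switching process with $r_k\ll p_k$; we take $r_k=p_k$ where the
choice is arbitrary. An integral under $r_k$ lies between the essential infimum
and supremum under $p_k$. The induction in Theorem~\ref{thm:dp} therefore gives
$\underline\theta^d\leq V^d_M\leq\overline\theta^d$. The value functions are
Borel, because the essential supremum of $f(s,\cdot)$ exceeds $c$ exactly when
$p_k(\{f(s,\cdot)>c\}\mid s)>0$.

\medskip\noindent\emph{Anchored graphs.}
Fix $\epsilon>0$ and an integer $N\geq\max(9T^3,T^2/\gamma)$, and put
$\delta=N^{-(2T+1)}$. Identify each covariate space with $\mathbb R$ by a Borel
isomorphism. For each $k\geq1$, $s$ and $B$, consider the successors at which
$\overline V_k(\cdot,B^+)$ exceeds its essential supremum minus $\epsilon$.
They have positive mass under $p_k(\cdot\mid s)$. Let the \emph{target set}
consist of those among them that lie below their conditional
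$\delta$-quantile. Since $p_k$ is atomless, its mass lies in $(0,\delta]$. Let
$Q^z$ now draw each released state from $p_k$ conditioned on the target set. By
downward induction, $\E^{Q^z}[Y]\geq\overline\theta^d-T\epsilon$.

Run the construction of Appendix~\ref{app:construct} with target sets in place
of targets. A state has taken its target if it lies in the target set, and an
alarm draws it from $p_k$ conditioned on that set. All points of the target set
share one label and one licence. The sets $C_c$ are cut from its complement at
quantiles, so that all sets depend measurably on the record. With no alarm, a
state mechanism has density $\ind_{\Lambda_x}/\ell_x$ with respect to $p_k$ at
each regular $x$. Every state mechanism is then absolutely continuous with
respect to the observed kernel. Case (I) is not needed, since versions of all
observed kernels are fixed.

The only property of the target used in Steps~3--5 is that its mass is at most
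$\delta$. Hence $P_M=P$. In Step~6, the conditional law of $S_k$ dominates the
sum of $1-w'$ times the target draw and $w'$ times the restriction of $p_k$ to
the ordinary points. The same coupling therefore applies, and
\[
V^d_M\geq\overline\theta^d-T\epsilon-9T^3(\sup y-\inf y)/N .
\]
Letting $N\to\infty$ and $\epsilon\to0$ gives $\sup_MV^d_M=\overline\theta^d$.
Replacing $y$ by $-y$ gives the lower endpoint.

\medskip\noindent\emph{Graphs that are not anchored.}
In Appendix~\ref{app:necessity}, take the covariates to be uniform on $[0,1]$
and $Y=\ind\{L_0,\ldots,L_k\leq\frac12\}$. Again
$\underline\theta^d=2^{-m-k-1}$. Write $f_j$ for the interventional density of
$(L_0,\ldots,L_j)$. The same computations give
\[
f_k\geq2^{-m}/\rho_k,\qquad1-\rho_k\geq2^{-t-1}/f_t
\]
almost everywhere. The average of $f_t$ over $[0,\frac12]^{t+1}$ is at most
$2^{t+1}$. Jensen's inequality gives
$V^d_M\geq\underline\theta^d(1+4^{-t-1})$ for every $M\in\cM(P,G)$, so the
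lower bound is not sharp.\qed

\end{document}
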